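# Every Heuristic for Combinatorial Optimization via Fitted Value Iteration: Universality of a Random Linear Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

General guarantees for value-based reinforcement learning on combinatorial optimization (CO) problems assume that the optimal value function can be approximated well. We determine what fitted value iteration (FVI) can achieve without this assumption, in the framework of Davidovich, Shtern, Wasserkrug and Megiddo.

Take the dynamic program of the traveling salesman problem with polynomially bounded integer distances, and a sparse *random* linear embedding of polynomial dimension. With high probability, every heuristic of a given polynomial size has a sampling distribution under which FVI returns that heuristic's tour, on every instance and in polynomial time. Neither the embedding nor the distribution depends on the instance. Thus FVI with random features can be a 3/2-approximation algorithm for metric instances, and its power is exactly that of polynomial-size circuits. With unlimited iterations, the same embedding yields optimal tours.

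A per-instance version holds for every CO family with a simple redundancy property. Dually, ordinary $\varepsilon$-greedy sampling is universal for the traveling salesman problem when the embedding may be designed. Value approximation cannot explain these results: for every linear embedding of dimension $2^{o(\sqrt n)}$, the optimality gap derived from the approximation error is vacuous on some $n$-city metric instance.

## 1 Introduction

A family of combinatorial optimization (CO) problems asks for
$$\max_{x\in\Pi} g(x;c),\qquad c\in\mathcal C,$$
where $\Pi$ is finite and $c$ specifies the instance. Hard families are treated with heuristics and approximation algorithms designed for one problem at a time. Reinforcement learning (RL) offers a generic alternative, in which a trained model builds the solution one decision after another [9, 11].

Davidovich, Shtern, Wasserkrug and Megiddo [4] gave the value-based version of this approach a general form. Following Karp and Held [7], they turn a CO family into a deterministic Markov decision process (MDP) in which the instance affects only the rewards. They then analyze fitted value iteration (FVI) for a given state embedding and a given sampling distribution. If the projected Bellman map is a contraction, FVI converges. The optimality gap is then bounded in terms of the error with which the embedding approximates the optimal value function $V^*$.

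That analysis is conditional, so it leaves open whether a small embedding can give good solutions to a hard problem. The experiments of [4], which use random linear embeddings, find no clear benefit from increasing the dimension $K$. The authors suggest that quality is governed by the ratio of the number of states to $K$, which is exponential for the traveling salesman problem (TSP). Other guarantees for linear value functions rest on small Bellman error [16], completeness [15] or realizability [8].

A separate literature encodes algorithms in neural networks. Recurrent networks simulate Turing machines [20]. Networks with hand-set weights execute dynamic programs [6] and semidefinite relaxations [22]. Closest in spirit to our work, Abbe and Sandon [1] show that stochastic gradient descent from a designed initialization emulates any efficient learner. These constructions control the weights of a nonlinear model. In our main theorem the model is linear, its features are random, and the transitions and rewards are dictated by the CO problem. We control only how often each state is sampled.

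The sampling distribution is known to affect the existence and quality of fixed points [5, 10], and altered rewards in a batch can force a chosen policy in a single MDP [12]. Here one distribution over unaltered data produces the right policy for every instance of a family.

**Contribution.** Our main result is that FVI with a random linear embedding is universal (Theorem 3.4). Any heuristic can be compiled into a sampling distribution under which FVI reproduces its output. This characterizes the approximation ratios that FVI can attain with polynomial resources (Corollary 3.5). For the TSP, one draw of the embedding serves all heuristics of a given size and all instances simultaneously (Theorem 3.6). We also treat the exploration loop that [4] sets aside: with a designed embedding, $\varepsilon$-greedy sampling is universal for the TSP (Theorem 3.8).

Three negative results complete the picture.

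- No small embedding approximates $V^*$ for the metric TSP (Proposition 4.1).
- Independent random features learn nothing from a diffuse distribution chosen without regard to them (Proposition 4.2).
- No polynomial-size contractive scheme has an optimal limit on all TSP instances, unless the polynomial hierarchy collapses (Proposition 4.3).

The positive results describe what FVI can do. The heuristic is encoded in the distribution or the embedding, and we do not claim that a practical training procedure discovers it. The bounds are large polynomials, and they depend polynomially on the largest reward.

**Overview.** §2 explains the mechanism. §3 states the universality theorems, §4 states the negative results, and §5 concludes. Proofs are in Appendix A, and the TSP is worked out in Appendix B.

### 1.1 Mathematical Notation

We write $\langle n\rangle=\{0,\dots,n-1\}$, $e_j$ for a standard basis vector, and $\mathbf 1[\cdot]$ for an indicator. Subscripts of $\theta$ are coordinates and superscripts are iterations. The field with $q$ elements is $\mathbb F_q$.

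## 2 Prologue: A Sample as a Wire

Suppose every state $s$ has a single nonzero feature, so that $V_\theta(s)=\xi(s)\theta_{h(s)}$. We call $h(s)$ the *bucket* of $s$. Fitting the Bellman targets $BV_\theta$ by least squares under a distribution $\sigma$ then updates each bucket separately:
$$\Psi_\sigma(\theta)_j=\frac{\sum_{s:h(s)=j}\sigma(s)\,\xi(s)\,BV_\theta(s)}{\sum_{s:h(s)=j}\sigma(s)\,\xi(s)^2}.\tag{1}$$

Consider a state $p$ in bucket $j$ with one successor in bucket $i$ and another of large constant value. Up to rewards, its target is $\max\{\theta_i,\text{constant}\}$, a rectified linear unit. The sign of $\xi(p)$ is the sign with which this unit enters $\theta_j$. A small $|\xi(p)|$ amplifies it, and $\sigma(p)$ sets its weight. So $p$ acts as a wire from $i$ to $j$.

If $h$ and $\xi$ are random, a large MDP contains every possible wire, much as a large random network contains every small subnetwork [13]. The sampling probabilities are then the weights of a recurrent network, and one FVI iteration is one step of that network.

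**Theorem 2.1 (Informal).** *With a random sparse linear embedding of polynomial dimension, FVI can be made to execute any efficient heuristic by choosing its sampling distribution alone.*

There are two obstacles. First, the instance is visible only through the rewards, which also perturb every wire. Second, the answer must come out of greedy decoding, along a path that may meet any bucket. The network therefore has to steer almost all buckets while occupying only a small fraction of them.

## 3 Universality of FVI

### 3.1 Preliminaries

#### 3.1.1 CO MDPs

We use the MDPs of [4], with all feasible solutions of the same length $d$. The state space is
$$\mathcal S=\mathcal S_0\sqcup\dots\sqcup\mathcal S_d\sqcup\{s_\infty\},\qquad \mathcal S_0=\{s_e\}.$$
States other than the absorbing state $s_\infty$ are *live* and have $\ell$-bit names. An action $a\in\mathcal A$ takes $s\in\mathcal S_l$ to a state $\lambda(s,a)$ in $\mathcal S_{l+1}$ or to $s_\infty$. The set $\Gamma(s)$ of live successors is nonempty for $l<d$.

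Instances are integer vectors $c\in\mathcal C\subseteq\{-W,\dots,W\}^m$, where $W\ge1$. A transition into $s_\infty$ has reward $0$ from $\mathcal S_d$ and reward $-M<-W$ from other live states. Rewards $r(s,a;c)$ between live states are integers of absolute value at most $W$. For $u\in\Gamma(s)$, let $r(s,u;c)$ be the largest reward of an action leading from $s$ to $u$.

A *path* is a sequence $(s_1,\dots,s_d)$ with $s_l\in\Gamma(s_{l-1})$, where $s_0=s_e$. It represents a feasible solution of value $\sum_l r(s_{l-1},s_l;c)$.

The *size* $Z$ of the MDP is a common upper bound on $d,|\mathcal A|,m,\ell,W$ and the sizes of Boolean circuits for $\lambda$ and $r$. The number of states may be exponential in $Z$.

#### 3.1.2 Projected and Fitted Value Iteration

An affine scheme has $V_\theta(s)=\phi(s)^\top\theta$, where $\phi(s)\in\mathbb R^K$ and $\phi(s_\infty)=0$. The coordinate $\theta_0$ is frozen and supplies the bias. We freeze it at a constant $\Lambda$, which amounts to rescaling the bias column of [4]. Embeddings never depend on $c$.

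The Bellman map is
$$BV(s)=\max_{a\in\mathcal A}\{r(s,a;c)+V(\lambda(s,a))\}.$$
*Projected value iteration* (PVI) sets $\theta^{t+1}=\Psi_\sigma(\theta^t)$, the minimizer over $\theta$ of $\mathbb E_{s\sim\sigma}(BV_{\theta^t}(s)-V_\theta(s))^2$. *FVI* replaces the expectation by an average over fresh samples and minimizes it approximately by gradient steps from $\theta^t$. *Greedy decoding* starts at $s_e$ and repeatedly takes an action attaining the maximum in $BV_\theta$.

#### 3.1.3 Heuristics

A *network* has an input node $\mathbf 1[c_i\ge w]$ for each $i$ and each integer $w\in(-W,W]$. Its other nodes are AND, OR and NOT gates with at most two arguments. Cycles are allowed. All nodes hold $0$ at time $0$. Afterwards, input nodes hold their bits, and each gate applies its function to the values of the previous time step.

**Definition 3.1.** A *heuristic* of size $J$ and time $D$ is a network $H$ with at most $J$ gates that has the following property. For every $c\in\mathcal C$, all nodes are constant from time $D$ on, and designated gates then spell a nonempty list $H(c)$ of paths.

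An ordinary Boolean circuit that outputs a feasible solution gives an acyclic heuristic with a list of length one. Its size and time are polynomial in $Z$ and the size of the circuit. Cycles allow long computations in small memory.

#### 3.1.4 Hashed Embeddings

**Definition 3.2.** Let $K,Q$ be powers of two and $\Xi=\{\pm1/Q,\pm2/Q,\dots,\pm1\}$. A *hashed embedding* is
$$\phi(s)=\xi(s)\,e_{h(s)},$$
where the pairs $(h(s),\xi(s))$ of live states are $k$-wise independent and uniform on $\langle K\rangle\times\Xi$.

This is feature hashing [21] with random magnitudes, a sparse counterpart of the random embedding in [4]. We generate the pairs by evaluating a random polynomial of degree less than $k$ over a binary field at the name of $s$. They are then computed by a circuit of size $\mathrm{poly}(k,\ell,\log KQ)$.

### 3.2 From a Heuristic to a Sampling Distribution

Call live states *separated* if their sets $\{s\}\cup\Gamma(s)$ are pairwise disjoint.

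**Assumption 1 ($N$-fold redundancy).**

1. There are $N$ separated states with at least two live successors each.
2. For every $i\le m$ there are $N$ separated states $p$, each with a marked successor $u\in\Gamma(p)$ such that $r(p,u;c)=c_i$ for all $c\in\mathcal C$.

The assumption says that each item of data appears at many places in the dynamic program. It does not involve $V^*$.

Given $\delta\in(0,1)$, put
$$K'=\Big\lfloor\frac{\delta K}{3d|\mathcal A|}\Big\rfloor,\qquad \mu=\frac{\delta}{3d}.$$
Buckets $1,\dots,K'-1$ are *internal* and buckets $K',\dots,K-1$ are *external*.

**Definition 3.3.** A path is *clean* if $h$ maps $\Gamma(s_0)\cup\dots\cup\Gamma(s_{d-1})$ injectively into the external buckets, and $|\xi(s_l)|\ge\mu$ for $l=1,\dots,d$.

**Theorem 3.4.** *Let $J\ge1$, $k\ge2|\mathcal A|+2$ and $\delta\in(0,1)$. Let "polynomial" refer to $Z,J,k$ and $1/\delta$. There are polynomially bounded $K,Q,\Lambda,N$ for which the following holds under Assumption 1.*

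*Every fixed path is clean with probability at least $1-\delta$. Moreover, with probability at least $1-\delta$ over the hashed embedding, every heuristic $H$ of size $J$ and any time $D$ has a distribution $\sigma_H$ with the properties below. They hold for every $c\in\mathcal C$ and every start with $|\theta^0_j|\le1$ for $j\ge1$. Put $T=D+K$.*

1. *PVI under $\sigma_H$ is stationary from iteration $T$ on.*
2. *If $H(c)$ contains a clean path, greedy decoding of the limit returns the first such path.*
3. *In that case, $T$ iterations of FVI return the same path with probability at least $1-\delta$. Each iteration uses polynomially many gradient steps and a polynomial times $\log(T/\delta)$ samples.*

*The distribution $\sigma_H$ has polynomial support. It is computed in polynomial time from $H$, the embedding, the circuit for $\lambda$ and the lists in Assumption 1.*

Small support is not essential for decoding. By Lemmas A.4 and A.5, the same path is returned under any distributions within an inverse-polynomial distance of $\sigma_H$, even if they change between iterations.

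**Corollary 3.5.** *Consider CO MDPs of size polynomial in $n$ that satisfy Assumption 1 with superpolynomial $N(n)$. For any approximation ratio $\alpha(n)$, the following are equivalent.*

1. *Polynomial-size Boolean circuits attain ratio $\alpha$ on every instance.*
2. *Affine FVI attains ratio $\alpha$ on each instance with probability at least $2/3$, using polynomially many iterations, samples, gradient steps and bits of precision. Here the circuits for the embedding and for sampling are generated by a randomized polynomial-size circuit that does not see $c$.*

*In (2) the embedding can always be taken to be hashed.*

### 3.3 Examples

#### 3.3.1 Traveling Salesman Problem

There are $n$ cities with distances in $\{0,\dots,W\}$, not necessarily symmetric, and $c_{ba}=-\mathrm{dist}(b,a)$. The first action chooses the starting city at zero reward, as in attention-based solvers [11]. A state $(f,X,b)$ records the first city, the visited set and the current city. The last action returns to $f$ and leads to a final state labeled by $f$. Thus $d=n+1$, and the MDP consists of $n$ copies of the usual dynamic program below a common root.

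**Theorem 3.6.** *Fix polynomials $J(n)$ and $W(n)$. For all large $n$, a hashed embedding of polynomial dimension has both of the following properties with probability at least $1-3/n^2$.*

1. *For every circuit of size at most $J$ that maps instances to tours, there is a distribution under which PVI becomes stationary after polynomially many iterations and decodes to that circuit's tour on **every** instance. On each instance, FVI returns this tour in polynomial time with probability at least $1-1/n^2$.*
2. *There is a distribution of polynomial support under which PVI becomes stationary after at most $2^{\mathrm{poly}(n)}$ iterations and decodes to an optimal tour on every instance.*

Applying (1) to Christofides' algorithm [3] makes FVI with random features a $3/2$-approximation on metric instances. For arbitrary metric distances, round up to multiples of $\varepsilon/n$ times the diameter. This preserves the triangle inequality and gives ratio $3/2+\varepsilon$ with $W=\lceil n/\varepsilon\rceil$.

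By (2), an exponential ratio $|\mathcal S|/K$ forces no optimality gap at all. By Corollary 3.5, for $W\ge2$, affine FVI solves the TSP exactly with polynomial resources if and only if $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$.

*Remark 3.7 (Generalization).* By Lemma A.5, the distribution in (1) can be replaced by the uniform distribution on a replay buffer of $b=\mathrm{poly}(n)$ states. There are at most $2^{\ell b}$ buffers. Choose the best one on $O((\ell b+\log(1/\delta))/\varepsilon^2)$ independent training instances, charging $nW$ for a failed run. By Hoeffding's inequality and a union bound, with probability $1-\delta$ its expected tour length exceeds that of the best size-$J$ circuit by at most $\varepsilon nW$. This bounds the amount of training data, not the cost of the search.

#### 3.3.2 Other Families

In the TSP formulation of [4] the home city is fixed, and its distances occur only a few times. Making the home city a duplicate of another city restores Assumption 1, so Theorem 3.4 applies.

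More generally, suppose each $c_i$ equals $r(p,u;c)$ for some $p,u$. This holds for the 0/1 knapsack problem with nonnegative profits when every item has positive weight and fits. Prefix $\lceil\log_2N\rceil+1$ binary decisions of zero reward, and let the state remember them. The states before the last of these decisions give part 1 of Assumption 1. The resulting copies of the original MDP give part 2.

### 3.4 Exploration

We now fix the sampling mechanism and design the embedding. In an *$\varepsilon$-greedy episode*, each step moves to a uniformly random live successor with probability $\varepsilon$. Otherwise it moves to a live successor maximizing reward plus current value. *Exploratory FVI* starts with all free coordinates equal to zero. At each iteration it collects fresh episodes and fits the Bellman targets of all visited states by least squares.

**Theorem 3.8.** *Fix $\varepsilon\in(0,1)$ and polynomials $J(n),W(n)$. For all large $n$, any circuit of size at most $J$ that maps TSP instances to tours can be converted in polynomial time into an affine embedding of polynomial dimension with the following property. On every instance, with probability at least $1-2^{-n}$, exploratory FVI decodes to the circuit's tour after polynomially many iterations and episodes.*

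## 4 Limits of Value Approximation

### 4.1 Approximation Error

The guarantee of [4] bounds the optimality gap by $2(d+1)$ times an upper bound on $\|V_\theta-V^*\|_\infty$. It cannot yield the results above.

**Proposition 4.1.** *There is an absolute constant $a>0$ such that the following holds for large $n$. Every affine embedding of the TSP MDP with $K\le2^{a\sqrt n}$ has a metric instance, with distances in $\{1,n+1\}$ and optimal length $3n$, on which*
$$\|V_\theta-V^*\|_\infty>n/2\quad\text{for all }\theta.$$

On this instance the resulting bound on the gap exceeds $n(n+2)$, which is more than the length of any tour. Yet the embedding of Theorem 3.6 gives ratio $3/2$ on all these instances.

### 4.2 Oblivious Sampling

The experiments of [4] draw $\sigma$ independently of the features. For large MDPs this leaves the value function close to its random bias.

**Proposition 4.2.** *Let the vectors $\phi(s)\in[-1,1]^K$ of live states be i.i.d. Suppose their law is invariant under negating all free coordinates at once, and the free coordinates have covariance at least $\kappa I$. Fix $c$, $\sigma$ and $\varepsilon,\delta\in(0,1)$. There is a universal polynomial $p$ such that, if*
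$$\|\sigma\|_2^{-2}\ge p\big(K,W,\Lambda,1/\kappa,1/\varepsilon,\log(2/\delta)\big),$$
*then the following holds with probability at least $1-\delta$. Every PVI sequence whose free coordinates start in $[-1,1]$ satisfies $\|V_{\theta^t}-\Lambda\phi_0\|_\infty\le\varepsilon$ for all $t\ge1$.*

This covers the dense embedding of [4] and the fully independent hashed embedding. A uniformly random $\sigma$ has $\mathbb E\|\sigma\|_2^2=2/|\mathcal S|$. So under oblivious sampling, a dimension that is tiny relative to $|\mathcal S|$ does prevent learning, in line with the suggestion of [4].

### 4.3 Contraction

The convergence in Theorem 3.6(2) is from small initial values. Requiring a global contraction is a real restriction, even when the modulus may be arbitrarily close to one.

**Proposition 4.3.** *Suppose that for every $n$ the TSP MDP has a rational affine embedding computed by a polynomial-size circuit, and a distribution given by a polynomial-size list of states and rational probabilities. Assume that the Gram matrix of the free coordinates is invertible. Suppose that on every instance with distances in $\{1,2\}$, the map $\Psi_\sigma$ has a unique fixed point, and that this point decodes to an optimal tour. Then $\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}$.*

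A contraction in any norm has a unique fixed point, so the proposition applies to it.

## 5 Summary and Outlook

On redundant CO MDPs, linear FVI with polynomial resources attains exactly the approximation ratios of polynomial-size circuits. A random embedding suffices if the sampling distribution is chosen well. For the TSP, standard exploration suffices if the embedding is chosen well. In both cases the solutions can be good while the value function is far from $V^*$.

Two questions remain open. Our proof uses sparsity, and we do not know whether a dense random embedding with a short seed is universal. We also do not know which heuristics can be found efficiently by optimizing the sampling weights on training instances. Equation (1) suggests treating that problem as the training of a recurrent network.

## A Proofs

### A.1 Proofs of Section 3

**Parameters.** Let $\Omega=\lceil9W/\mu\rceil$. Let $\Lambda$ be the least power of two that is at least $10d\Omega$, and let $Q=16\Lambda$. Since $\mu\le1/3$, we have $\Lambda\ge270W$.

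Let $K=q^3$, where $q$ is a power of two chosen below. Identify bucket $j$ with a polynomial $P_j$ of degree at most two over $\mathbb F_q$. Distinct buckets give polynomials that agree at no more than two points, as in the designs of [17].

Extend $H$ by an acyclic circuit that selects the first clean path $(s_1,\dots,s_d)$ on its list, or the first path if none is clean. For $1\le l\le d$ and $x,y\in\mathbb F_q$, the circuit then computes the two bits
$$z^\pm_{l,x,y}=\mathbf 1\big[\pm\xi(s_l)>0\ \text{and}\ P_{h(s_l)}(x)=y\big].$$
Including its inputs, the extended network has
$$\mathrm{poly}(Z,J,k,\log q,\log Q)+O(dq^2\log^2q)$$
nodes, whereas $K'$ grows like $q^3$. We can therefore choose a polynomially bounded $q$ such that there are fewer than $K'$ nodes and
$$q\ge2d\Omega,\qquad K\ge3(d|\mathcal A|)^2/\delta.$$

Add idle gates so that the nodes can be identified with the internal buckets. All nodes are constant from time $D+K'$ on, and $D+K'<T$. Finally, put $N=\lceil4(K+m)(2KQ)^4/\delta\rceil$.

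**Lemma A.1.** *A fixed path is clean with probability at least $1-\delta$.*

*Proof.* At most $d|\mathcal A|$ states are involved. One of them is not external with probability at most $d|\mathcal A|K'/K$. Two of them collide with probability at most $(d|\mathcal A|)^2/K$. Some $|\xi(s_l)|$ is below $\mu$ with probability at most $d\mu$. Each bound is at most $\delta/3$. ∎

For $1\le j<K$, $\zeta\in\Xi$ and $\alpha\in\{\frac12,1\}$, we define two kinds of wire. Each is a live state $p$ with $\phi(p)=\zeta e_j$.

- A *relay* of type $(j,\zeta,\alpha,i)$, where $0\le i<K'$, has two distinct live successors with features $e_i$ and $\alpha e_0$.
- A *probe* of type $(j,\zeta,\alpha,i)$, where $1\le i\le m$, has a live successor $u$ with $\phi(u)=\alpha e_0$ and $r(p,u;c)=c_i$ for all $c$.

In both cases, all remaining live successors must lie in external buckets.

**Lemma A.2.** *With probability at least $1-\delta$, wires of all types exist.*

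*Proof.* Fix a type and the corresponding list of $N$ separated states. Each listed state has this type with probability at least
$$(2KQ)^{-3}(1-K'/K)^{|\mathcal A|}\ge\tfrac12(2KQ)^{-3}.$$
These events are pairwise independent, by separation and $k\ge2|\mathcal A|+2$. The number that occur thus has variance at most its mean. By Chebyshev's inequality, none occurs with probability at most $2(2KQ)^3/N$. There are at most $2(K+m)(2KQ)$ types, so a union bound finishes the proof. ∎

From now on assume that all types exist. This event depends on neither $H$ nor $c$. Define the box
$$\Theta=\big\{\theta:\ \theta_0=\Lambda,\quad|\theta_j|\le2QW\ (j\text{ internal}),\quad|\theta_j|\le\Lambda/4\ (j\text{ external})\big\}.$$

For $\theta\in\Theta$, the successor with feature $\alpha e_0$ contributes at least $\Lambda/2-W$ to the Bellman maximum at a wire. An external successor contributes at most $\Lambda/4+W$, and $s_\infty$ contributes at most $0$. Hence
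$$BV_\theta(p)=\begin{cases}\max\{\theta_i+r',\ \alpha\Lambda+r''\}&\text{for a relay},\\ c_i+\alpha\Lambda&\text{for a probe},\end{cases}\tag{2}$$
where $r',r''\in[-W,W]$ depend only on $p$ and $c$.

Let $\beta(x)=\min\{1,\max\{0,2x/\Lambda-1\}\}$. Checking the three ranges of $x$ gives
$$\Lambda\beta(x)=\Lambda+2\max\{x,\Lambda/2\}-2\max\{x,\Lambda\}.\tag{3}$$
For a node $i$, write $\beta[i]=\beta(\theta_i)$.

**Lemma A.3.** *There is a distribution $\sigma_H$ of polynomial support such that $\Psi=\Psi_{\sigma_H}$ satisfies the following for all $\theta\in\Theta$ and $c\in\mathcal C$.*

*(a) If $j$ is the input node $\mathbf 1[c_i\ge w]$ and $\eta=(w-\frac12)/\Lambda$, then*
$$\Psi(\theta)_j=\frac{Q\,(c_i-w+\frac12)}{3+4\eta}.$$

*(b) If $j$ is an AND, OR or NOT gate with arguments $i,i'$, then $\Psi(\theta)_j$ is within $32W$ of, respectively,*
$$2\Lambda(\beta[i]+\beta[i']-1),\qquad2\Lambda(\beta[i]+\beta[i']),\qquad2\Lambda(1-\beta[i]).$$

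*(c) If $j$ is external, then $\Psi(\theta)_j$ is within $W$ of*
$$\frac\Omega q\sum_{l=1}^d\sum_{x\in\mathbb F_q}\Big(\beta\big[z^+_{l,x,P_j(x)}\big]-\beta\big[z^-_{l,x,P_j(x)}\big]\Big).$$

*(d) For each $j\ge1$, the denominator in (1) is at least $1/(KQ^2)$.*

*(e) Among vectors with no internal coordinate in $(\Lambda/4,3\Lambda/2)$, the value $\Psi(\theta)$ depends only on $c$ and the bits $\beta[i]$.*

*Proof.* For each bucket $j\ge1$ we will choose $G\in\{1,32,Q\}$ and a list of terms. Term $\nu$ specifies a kind of wire, its parameters $\alpha,i$, and a nonzero weight $w_\nu$. The weights will satisfy $\sum_\nu|w_\nu|=G$.

For each term take a corresponding wire $p_\nu$ with $\phi(p_\nu)=\operatorname{sgn}(w_\nu)e_j/G$. Give it mass $|w_\nu|/(G(K-1))$, adding masses if a state is used twice. Every bucket $j\ge1$ then has mass $1/(K-1)$, which proves (d). Equation (1) becomes
$$\Psi(\theta)_j=\sum_\nu w_\nu\,BV_\theta(p_\nu).$$

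For (a), note that $|\eta|\le\frac14$. Take $G=Q$ and two probes of $c_i$, with $\alpha=\frac12$ and $\alpha=1$. Give them the weights
$$\frac{Q(2+2\eta)}{3+4\eta}\qquad\text{and}\qquad-\frac{Q(1+2\eta)}{3+4\eta}.$$
The claim follows from
$$(2+2\eta)(c_i+\Lambda/2)-(1+2\eta)(c_i+\Lambda)=c_i-\eta\Lambda.$$

The expressions in (b) and (c) have the form $\Lambda(a_0+\sum_ia_i\beta[i])$. By (3) and $\theta_0=\Lambda$, this equals
$$\Big(a_0+\sum_ia_i\Big)\max\{\theta_0,\Lambda\}+\sum_i2a_i\Big(\max\{\theta_i,\Lambda/2\}-\max\{\theta_i,\Lambda\}\Big).$$
Use one relay for each maximum. The total absolute weight is at most $|a_0|+5\sum_i|a_i|$. This is at most $22$ in (b), and at most $10d\Omega/\Lambda\le1$ in (c).

Take $G=32$ in (b) and $G=1$ in (c). Bring the total weight up to $G$ by adding two terms $\max\{\theta_0,\Lambda\}$ with opposite weights. By (2), each relay is within $W$ of its maximum, so the total error is at most $GW$.

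For (e), an internal coordinate $\theta_i$ enters only through pairs of relays with opposite weights. If $\theta_i\le\Lambda/4$, both maxima in (2) are attained at the constant. If $\theta_i\ge3\Lambda/2$, both are attained at the term containing $\theta_i$, and $\theta_i$ cancels. ∎

**Lemma A.4.** *Let $\theta^t_0=\Lambda$ for all $t$, let $|\theta^0_j|\le1$ for $j\ge1$, and suppose that*
$$\|\theta^{t+1}-\Psi(\theta^t)\|_\infty\le W\quad\text{for all }t.$$
*Then every $\theta^t$ lies in $\Theta$. An internal coordinate $\theta^t_j$ is at least $3\Lambda/2$ if node $j$ holds $1$ at time $t$, and at most $\Lambda/4$ otherwise. If $H(c)$ contains a clean path and $t\ge T$, greedy decoding of $\theta^t$ returns the first such path.*

*Proof.* Let $\theta\in\Theta$. By Lemma A.3, a vector within $W$ of $\Psi(\theta)$ has input coordinates bounded by $QW+W$, gate coordinates bounded by $4\Lambda+33W$, and external coordinates bounded by $d\Omega+2W$. If its zeroth coordinate is $\Lambda$, it therefore lies in $\Theta$.

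The claim on internal coordinates holds at $t=0$. Suppose it holds at time $t$, so that $\beta(\theta^t_i)$ is the value of node $i$. The expressions in (a) and (b) are then at least $2\Lambda$ when the next value of the node is $1$, and at most $0$ otherwise. The total error is at most $33W\le\Lambda/4$, which completes the induction.

Now let $t\ge T$ and let $(s_1,\dots,s_d)$ be the first clean path. The expression in (c) equals
$$\Omega\sum_{l=1}^d\operatorname{sgn}\xi(s_l)\cdot\frac{|\{x:P_j(x)=P_{h(s_l)}(x)\}|}{q}.$$
The terms with $h(s_l)\ne j$ contribute at most $2d\Omega/q\le1$ in absolute value. The buckets $h(s_l)$ are distinct and external. So $\theta^t_j$ is within $3W$ of $\Omega\operatorname{sgn}\xi(s_l)$ when $j=h(s_l)$, and within $3W$ of zero for every other external $j$.

At $s_{l-1}$, the best action leading to $s_l$ therefore has reward plus value at least $\mu\Omega-4W\ge5W$. By cleanness, every other live successor lies in an external bucket that contains no state of the path. Actions leading there score at most $4W$, and actions leading to $s_\infty$ score at most $0$. Decoding thus follows the path. ∎

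**Lemma A.5.** *If $\theta\in\Theta$ and $\|\sigma'-\sigma_H\|_1\le\varepsilon_1:=1/(40KQ^3)$, then $\|\Psi_{\sigma'}(\theta)-\Psi(\theta)\|_\infty\le W/4$.*

*Proof.* We have $|BV_\theta(s)|\le3QW$ for all $s$, and $|\Psi(\theta)_j|\le2QW$. The numerator in (1) changes by at most $3QW\varepsilon_1$. The denominator changes by at most $\varepsilon_1$ and stays at least $1/(2KQ^2)$. So the quotient changes by at most
$$(3QW+2QW)\,\varepsilon_1\cdot2KQ^2=W/4.\qquad∎$$

**Proof of Theorem 3.4.** The two probability bounds on the embedding are Lemmas A.1 and A.2. Parts (1) and (2) follow from Lemma A.4 and Lemma A.3(e), because the nodes are constant from time $D+K'$ on. The wires can be found by scanning the lists in Assumption 1, so the construction takes polynomial time.

For (3), take
$$O\big((|\operatorname{supp}\sigma_H|+\log(T/\delta))/\varepsilon_1^2\big)$$
samples per iteration. Apply Hoeffding's inequality to each subset of the support. With probability at least $1-\delta$, all $T$ empirical distributions $\sigma'$ are within $\varepsilon_1$ of $\sigma_H$ in $\ell_1$.

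Suppose inductively that $\theta^t\in\Theta$. Up to a constant, the empirical loss is $\sum_{j\ge1}b_j(\theta_j-\hat\theta_j)^2$, where $\hat\theta=\Psi_{\sigma'}(\theta^t)\in\Theta$ and $1/(2KQ^2)\le b_j\le1$. A gradient step of size $\frac12$ multiplies $\theta_j-\hat\theta_j$ by $1-b_j$. In particular the iterates remain in $\Theta$, so projecting onto $\Theta$ has no effect.

The initial distance is at most $4QW$. After $\lceil2KQ^2\ln(16Q)\rceil$ steps it is at most $W/4$. With Lemma A.5, the total error of the iteration is at most $W/2$, and Lemma A.4 applies. ∎

**Proof of Corollary 3.5.** For (1)⇒(2), apply Theorem 3.4 with $\delta=1/9$. The path $H(c)$ does not depend on the embedding, so the three failure probabilities sum to at most $1/3$. Lemma A.5 and the unused error of $W/2$ per iteration allow sampling and arithmetic to be carried out with polynomial precision.

For (2)⇒(1), the whole procedure is a randomized circuit of polynomial size. Run $O(m\log(2W+1))$ independent copies and keep the best feasible solution. The failure probability on each instance is then below $1/|\mathcal C|$. As in [2], some fixed choice of the random bits succeeds on all instances. ∎

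**Proof of Theorem 3.8.** Convert the circuit into an acyclic network with output nodes $o(l,b)$. The node $o(l,b)$ indicates that $b$ is the $l$-th city of the tour when it is started at city $0$. We will choose a polynomially large $\Lambda\ge64nW$ and then $L=O(\log n)$. Put $E=(L+1)W+1$, so that $E\le nW$ for large $n$.

*Lanes.* A *lane* is a sequence of consecutive states $v_0,\dots,v_L$ whose first city is not $0$. Its *head* $v_0$ lies in a fixed layer $k_0$. We need two lanes for every node. For every ordered pair of distinct cities $(b,a)$, we also need two lanes that avoid $a$ and have the same sequence of current cities, ending at $b$. Let $J'$ be the total number of lanes. The lanes, together with all their successors, must be pairwise disjoint.

To construct them, take the first and current cities from the upper half of the cities, except for the prescribed $b$. The other visited cities form a *label*. It is a union of $k'$ out of $\lfloor n/6\rfloor$ fixed disjoint triples in the lower half, and it avoids $a$ and $b$ when these are prescribed. A constant $k'$ provides distinct labels for all lanes, and $k_0=3k'+2$.

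In a lane or among its successors, a state's visited cities in the lower half consist of the label and at most two more. Such a set cannot contain a second label. This proves disjointness.

*The embedding.* A lane of level $y$ gives each of its states its own free coordinate and the bias $y$.

The two lanes for $(b,a)$ have level $\Lambda$. In the first, the successor of $v_L$ with current city $a$ has the constant value $\Lambda$. In the second, $v_L$ itself has the constant value $\Lambda$ and no free coordinate. Denote the values of the two heads by $Y_{ba}$ and $Y'_{ba}$.

The two lanes for a node $i$ have levels $\alpha\Lambda$, where $\alpha\in\{\frac12,1\}$, and head values $Y_{i,\alpha}$. Put
$$\hat\beta_i=1+2(Y_{i,1/2}-Y_{i,1})/\Lambda.$$
In each of these lanes, one successor of $v_L$ has the constant value $\alpha\Lambda$. Another successor, the *reader*, has value $x_i$. For a gate, $x_i$ is the expression in Lemma A.3(b) with $\hat\beta$ in place of $\beta$. For the input $\mathbf 1[c_{ba}\ge w]$,
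$$x_i=8\Lambda\big(Y_{ba}-Y'_{ba}-w+\tfrac12\big).$$

The state $(0,\{0\},0)$ has value $1$. Each *output state* $(0,X,b)$ with $|X|\ge2$ has value $2W\hat\beta_{o(|X|,b)}$. All remaining states have value $0$. Every value is affine in the free coordinates, and readers and output states involve only the coordinates of heads.

*Accurate updates compute the tour.* Call an update *accurate* if it fits every head within $1/8$, and fits exactly every other lane state that has a coordinate. Suppose all updates so far are accurate.

By induction, every lane state has value at least $\Lambda/2-E>W$. The greedy successor of $v_l$ is thus $v_{l+1}$ for $l<L$. Values move toward the head one state per iteration, so
$$\big|Y^t_{i,\alpha}-\max\{x_i^{t-L-1},\alpha\Lambda\}\big|\le E,$$
where $x_i$ is read as $0$ at negative times. By (3),
$$\big|\hat\beta_i^t-\beta(x_i^{t-L-1})\big|\le4E/\Lambda\le1/16.\tag{4}$$

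The values $Y_{ba}$ and $Y'_{ba}$ are always within $E$ of $\Lambda$. Hence all values are $O(\Lambda E)$, and those of output states are $O(W)$. For $t>L$, the common rewards of the two lanes cancel, giving $|Y^t_{ba}-Y'^t_{ba}-c_{ba}|\le1/4$.

It follows that $\beta(x_i^t)$ is the correct bit for every input node once $t>L$. If the arguments of a gate are within $1/16$ of their correct bits, its $x_i$ is within $\Lambda/4$ of the exact expression, and $\beta(x_i)$ is again correct. By (4) and induction on depth, all $\hat\beta_i$ are within $1/16$ of their correct bits after polynomially many iterations.

Greedy decoding then starts at city $0$. At each later choice the correct city scores at least $7W/8$, and every other city scores at most $W/8$. The closing action is taken because $M>W$.

*Updates are accurate.* An episode visits each head with probability at least $p_0=(\varepsilon/n)^{k_0}$. Since greedy steps follow the lanes, it visits each lane state with probability at least $p_0(1-\varepsilon)^L$.

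A reader has a visited set of size between $L$ and $n/2$. To reach it, every step must choose a city in that set. An exploratory step chooses a city outside it with probability at least $\frac12$. So a reader is visited with probability at most $(1-\varepsilon/2)^L$, whatever the current values are.

These three bounds are inverse polynomials. By Hoeffding's inequality, polynomially many episodes ensure the following except with probability $4^{-n}$:

- every lane state is seen;
- each head is seen in at least a fraction $p_0/2$ of the episodes;
- each reader is seen in at most a fraction $2(1-\varepsilon/2)^L$ of the episodes.

Each coordinate other than that of a head occurs at only one state, so it is fitted exactly. Let $\theta^\circ$ fit all lane coordinates exactly. This is an accurate update, so the bounds above apply to it. Let $\omega(s)$ be the fraction of episodes that visit $s$. On the head coordinates, the Gram matrix $\sum_s\omega(s)\phi(s)\phi(s)^\top$ is at least $(p_0/2)I$. The normal equations give
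$$\|\theta^{t+1}-\theta^\circ\|_2\le\frac2{p_0}\sum_s\omega(s)\,\|\phi(s)\|_2\,\big|BV_{\theta^t}(s)-V_{\theta^\circ}(s)\big|,$$
where the sum runs over readers and output states, and $\phi$ is restricted to the free coordinates.

A reader has feature norm $O(\Lambda)$ and residual $O(\Lambda nW)$. An output state has feature norm $O(W/\Lambda)$ and residual $O(W)$, and an episode contains at most $n$ output states. The right side is therefore
$$O\Big(p_0^{-1}\big(J'(1-\varepsilon/2)^L\Lambda^2nW+nW^2/\Lambda\big)\Big).$$
Neither $p_0$ nor $J'$ depends on $\Lambda$ or $L$. Choosing first $\Lambda$ and then $L$ makes the bound at most $1/8$. Induction and a union bound over the iterations complete the proof. ∎

### A.2 Proofs of Section 4

**Proof of Proposition 4.1.** We use the approximate rank bound for set disjointness [18, 19]. It states that every real matrix within $1/4$ entrywise of $(\mathbf 1[U\cap U'\ne\emptyset])_{U,U'\subseteq\langle n\rangle}$ has rank $2^{\Omega(\sqrt n)}$.

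Fix two cities $f,b$, and let $U,U'$ range over subsets of the other $n-2$. The instance $c_{U'}$ has distance $n+1$ between $U'$ and its complement, and distance $1$ within each part. It is metric, and its optimal length is $3n$ when $U'\ne\emptyset$.

Let $s_U$ be the state with first city $f$, current city $b$ and unvisited set $U$. A best completion uses two long edges if $U$ meets $U'$, and none otherwise. So
$$-V^*(s_U;c_{U'})=|U|+1+2n\,\mathbf 1[U\cap U'\ne\emptyset].$$

Suppose every nonempty $U'$ admits a vector $\theta(U')$ with error at most $n/2$. Form the matrix with entries
$$\frac{-V_{\theta(U')}(s_U)-|U|-1}{2n},$$
and add a zero column for $U'=\emptyset$. It has rank at most $K+1$ and is within $1/4$ of the intersection matrix. Hence $K\ge2^{\Omega(\sqrt n)}$. ∎

**Proof of Proposition 4.2.** Let the free coordinates of $\theta$ range over $[-1,1]^{K-1}$, and put $y_s(\theta)=BV_\theta(s)-\Lambda\phi_0(s)$. This function is bounded by $Y=W+2\Lambda+K$ and is 1-Lipschitz in the $\ell_1$ norm of $\theta$. Put $\rho=\varepsilon\kappa/(6K)$.

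Fix $\theta$ and $j\ge1$. Condition on all biases and on all features in odd layers. This determines $y_s(\theta)$ for $s$ in even layers. The sum of $\sigma(s)\phi_j(s)y_s(\theta)$ over these layers then has independent centered terms. By Hoeffding's inequality, it exceeds $\rho$ in absolute value with probability at most
$$2\exp\big(-\rho^2/(2Y^2\|\sigma\|_2^2)\big).$$
The same holds with the parities exchanged.

Take a union bound over $j$ and over an $\ell_1$-net of the cube with radius $\rho$ and size at most $(3K/\rho)^K$. For a suitable polynomial $p$, with probability at least $1-\delta/2$,
$$\Big|\sum_s\sigma(s)\phi_j(s)y_s(\theta)\Big|\le3\rho\quad\text{for all }j\ge1\text{ and all }\theta\text{ in the cube}.$$

By Hoeffding's inequality again, with probability at least $1-\delta/2$ every entry of the Gram matrix of the free coordinates is within $\kappa/(2K)$ of its mean. That matrix is then at least $(\kappa/2)I$.

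On both events, the free coordinates of $\Psi_\sigma(\theta)$ have $\ell_1$ norm at most $6K\rho/\kappa=\varepsilon$. They lie in the cube again, so the bound holds at every later iteration. ∎

**Proof of Proposition 4.3.** We use the standard argument for total search problems [14]. Given a graph on $n$ vertices, assign distance $1$ to edges and distance $2$ to other pairs. The graph is non-Hamiltonian exactly when the optimal tour is longer than $n$.

A vector $\theta$ is a fixed point exactly when
$$\sum_s\sigma(s)\phi_j(s)\big(BV_\theta(s)-V_\theta(s)\big)=0\quad\text{for all }j\ge1.$$
At the fixed point, choose a maximizing action for each state in the support. With these actions substituted, the equations are linear. Add the linear inequalities which say that these actions are maximizing.

Every solution of the resulting rational system is a fixed point, so the system has exactly one solution. That solution has polynomial bit length. A nondeterministic machine with the embedding and $\sigma$ as advice can guess it, check the fixed-point equations and decode. It accepts if the tour is longer than $n$. This places non-Hamiltonicity, and hence coNP, in NP/poly. ∎

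## B Examples in Detail

### B.1 Traveling Salesman Problem

**Proof of Theorem 3.6.**

*Redundancy.* Fix distinct cities $f,b,a$. Consider the states $(f,X,b)$ with $|X|=\lfloor n/2\rfloor$, $f,b\in X$ and $a\notin X$. There are $\binom{n-3}{\lfloor n/2\rfloor-2}$ of them, all in one layer. A successor $(f,X\cup\{a'\},a')$ determines $X$, so these states are separated. Each has at least two live successors, and moving to $a$ has reward $c_{ba}$. Assumption 1 thus holds for every polynomial $N$ once $n$ is large.

*Every tour has a clean rotation.* Apply Theorem 3.4 with $\delta=n^{-2}$ and $k=n^2(n+1)$. Let $\mathcal E$ be the event that $\Gamma(s_e)$ is mapped injectively into the external buckets, with all magnitudes at least $\mu$. Since $|\Gamma(s_e)|=n\le d$, the estimates of Lemma A.1 give $\Pr(\mathcal E)\ge1-\delta$.

A tour is represented by $n$ paths, one for each first city. Outside $\Gamma(s_e)$, the states that decide whether these paths are clean form disjoint sets. Altogether at most $k$ states are involved.

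Condition on features of $\Gamma(s_e)$ that satisfy $\mathcal E$. The $n$ paths then fail to be clean independently, each with probability at most $\delta$ by the same estimates. So the probability that $\mathcal E$ holds and some tour has no clean rotation is at most $n!\,n^{-2n}\le n^{-2}$.

Together with Lemma A.2, this shows that with probability at least $1-3/n^2$ all wires exist and every tour has a clean rotation.

*Part (1).* Let the heuristic run the circuit and list all $n$ rotations of its tour. Its size and time are polynomial, so Theorem 3.4 applies.

*Part (2).* It suffices to implement exhaustive search as a heuristic of polynomial size. A configuration holds the current permutation, the best tour so far and a halting flag. One step of the search is a polynomial-size circuit that leaves halted configurations unchanged. Give this circuit an additional bit, and let it return the initial configuration whenever that bit is $0$.

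Pad the circuit with OR gates so that all routes from its inputs to its outputs have the same length $D_0$. Feed its output configuration back to its input. The network now runs $D_0$ interleaved copies of the search.

To produce the additional bit, negate an OR gate that takes only itself as argument, and pass the result through $D_0$ further OR gates. This bit is $0$ up to time $D_0$ and $1$ afterwards. Every copy is therefore initialized and reaches the same halting configuration within $2^{\mathrm{poly}(n)}$ steps. After a further polynomial delay, all nodes are constant.

Let the heuristic list the rotations of the stored optimal tour. Taking the size bound in Theorem 3.4 large enough for both parts completes the proof. ∎
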